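\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,boxedminipage}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}

\title{Beyond coherence in\\ private singular vector computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study principal component analysis under differential privacy for the entries of an $n\times n$ matrix. Hardt and Roth bounded the error of this task in terms of coherence and asked whether a weaker notion would suffice. We show that coherence can be replaced by the \emph{Lebesgue constant} $\Lambda$, the largest $\ell_1$-norm of a row of the spectral projector. Our algorithm is $\eps$-differentially private and loses $\tilde O(\Lambda/\eps)$ per principal component on every symmetric matrix. It needs no spectral gap, but it is not efficient. For a single eigenvector $u$ we have $\Lambda=\|u\|_1\|u\|_\infty$. We prove that the bound is then tight up to logarithmic factors for \emph{every} pattern of coordinate magnitudes with $\Lambda>2$.

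Given a spectral gap of $\tilde O(\Lambda/\eps)$, we approximate the top eigenvector in polynomial time under $(\eps,\delta)$-differential privacy. Without a gap, and assuming that planted sparse vectors are hard to detect, there are inputs and polynomially small $\eps$ for which efficient private algorithms lose a factor $n^{1/8-o(1)}$ more than inefficient ones.
\end{abstract}

\section{Introduction}

The leading eigenvectors of a graph or of a table of ratings summarize its large-scale structure. When the entries record the behavior of individuals, one would like to publish this summary under differential privacy. For an $n\times n$ matrix, doing so costs an additive error of order $\sqrt n$ in the worst case, even for one vector.

Hardt and Roth~\cite{HR13} showed that many matrices escape this bound. Under a decay condition on the spectrum, their private power iteration has error $\tilde O(\sqrt{\mu})$. Here the \emph{coherence} $\mu$ is $n$ times the largest squared coordinate of a singular vector. They proved that no better function of $\mu$ is possible, and asked whether some weaker notion of coherence could take its place. They suggested the coherence of the leading vectors alone, and d'Orsi and Novikov~\cite{dN26} confirmed that this suffices when there is a spectral gap.

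These bounds still depend on the size of the problem in two ways. First, coherence compares a vector with the uniform vector on all $n$ coordinates. The indicator of a community of $s$ vertices has coherence $n/s$, so adding isolated vertices to a graph makes the guarantee polynomially worse. Second, the bounds for $k$ vectors carry a factor $\sqrt k$ even at perfect incoherence. This leaves a basic question. Which property of an eigenspace actually determines the cost of computing it privately?

We propose the $\ell_\infty\to\ell_\infty$ norm of its orthogonal projector $P$,
\[
\Lambda(P)=\max_i\sum_j|P_{ij}|\,,
\]
known in approximation theory as the \emph{Lebesgue constant}. We show that it bounds the error per component at every rank. At rank one we show that, up to logarithmic factors, no function of the magnitudes of the coordinates can do better.

\subsection{Our Results}

For a projector $P$ of rank $k$, write $\mu_0(P)=\frac nk\max_iP_{ii}$ for its coherence. We always have
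\[
1\le\Lambda(P)\le\sqrt{k\mu_0(P)}\le\sqrt n\,.
\]
The middle inequality can be very loose.
\begin{center}
\begin{tabular}{l|c|c}
Range of $P$ & $\sqrt{k\mu_0(P)}$ & $\Lambda(P)$\\\hline
one unit vector $u$ & $\sqrt n\,\|u\|_\infty$ & $\|u\|_1\|u\|_\infty$\\
indicators of $k$ disjoint sets, the smallest of size $s$ & $\sqrt{n/s}$ & $1$\\
the $k$ lowest frequencies of a cycle, $k\ge3$ odd & $\sqrt k$ & $O(\log k)$
\end{tabular}
\end{center}

Our main theorem competes with all subspaces at once and charges each its own Lebesgue constant. Throughout, $n\ge2$ and $0<\eps\le1$.

\begin{theorem}\label{thm:main}
There is an $\eps$-differentially private algorithm, not computationally efficient, that maps any symmetric $A\in\R^{n\times n}$ and any $1\le k\le n$ to an orthogonal projector $\widehat P$ of rank $k$ such that, for every orthogonal projector $P$ of rank $k$,
\[
\frac1k\,\E\tr(A\widehat P)\ \ge\ \frac1k\tr(AP)-O\!\left(\frac{\Lambda(P)\log^7n}{\eps}\right).
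\]
\end{theorem}

The bound does not involve the rank, the norm or the eigenvalue gaps of $A$. Section~\ref{sec:rank} gives versions for singular vectors of asymmetric matrices and for low-rank approximation.

Write $\Lambda(u)=\Lambda(uu^T)=\|u\|_1\|u\|_\infty$. The lower bound of~\cite{HR13} exhibits one hard shape of vector for each value of the coherence. Ours applies to all shapes.

\begin{theorem}\label{thm:lower}
Let $u\in\R^d$ be any unit vector with $\Lambda(u)>2$, let $n=kd$, and let $\delta\le\eps/6$. For every $(\eps,\delta)$-differentially private algorithm that outputs a projector $\widehat P$ of rank $k$, there is a positive semidefinite $A\in\R^{n\times n}$ with the following properties. Its top $k$-dimensional eigenspace is unique and is spanned by $k$ disjointly supported copies of $u$, each with some signs changed. The projector $P$ onto this space has $\Lambda(P)=\Lambda(u)$, and
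\[
\frac1k\,\E\tr(A\widehat P)\ \le\ \frac1k\tr(AP)-\frac{\Lambda(u)}{1280\,\eps}\,.
\]
\end{theorem}

For $k=1$ the two theorems answer the question of Hardt and Roth. Suppose a private algorithm has error $f(u)/\eps$ on all matrices with top eigenvector $u$, where $f$ depends only on $|u_1|,\dots,|u_n|$. Then $f(u)=\Omega(\Lambda(u))$ whenever $\Lambda(u)>2$. Conversely, a single algorithm achieves $f(u)=\tilde O(\Lambda(u))$ for all $u$.

\subsection{Efficient algorithms and a computational barrier}

With a spectral gap, a small Lebesgue constant can be exploited in polynomial time.

\begin{theorem}\label{thm:efficient}
Let $0<\delta<1/2$ and $g>0$. Put $\gamma=\eps g/(C_0\log^{3/2}(2n/\delta))$ for a large constant $C_0$, and assume $\gamma\ge1$. There is an $(\eps,\delta)$-differentially private algorithm that is given $A$, $k$ and $g$, runs in time polynomial in $n$, $\gamma$ and $\log(1/\delta)$, and has the following guarantee. Suppose $A$ is symmetric with $\lambda_k(A)-\lambda_{k+1}(A)\ge g$, and let $P$ project onto its top $k$ eigenvectors. Then with probability $9/10$:
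\begin{enumerate}
\item If $k=1$ and $P=uu^T$, the output is a unit vector $x$ with
\[
1-\langle x,u\rangle^2\le\sum_i\min\{u_i^2,\ \|u\|_\infty^2/\gamma^2\}\le\Lambda(u)/\gamma\,.
\]
\item If $k\ge2$, the output is a projector $\widehat P$ of rank $k$ with $\frac1k\|\widehat P-P\|_F^2\le4\mu_0(P)\Lambda(P)/\gamma$.
\end{enumerate}
\end{theorem}

The bound of~\cite{dN26} needs a gap of about $\sqrt{k\mu_0}/\eps$. For $k=1$, our bound is never worse than theirs by more than logarithmic factors. For the indicator of a set of size $s$, it lowers the required gap from $\sqrt{n/s}/\eps$ to $\tilde O(1/\eps)$. A gap of $\tilde O(1/\eps)$ also suffices for a partition into $k$ equal communities, for any $k$. In that case we control the average principal angle, whereas~\cite{dN26} controls the largest.

Without a gap, the inefficiency of Theorem~\ref{thm:main} appears to be unavoidable.

\begin{theorem}\label{thm:hard}
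Assume that planted sparse vectors are hard to detect (Assumption~\ref{ass:psv}), and fix $0<\eta<1/8$. There is no algorithm that, given $\eps$ and a symmetric matrix $A$, runs in time polynomial in $n$ and $1/\eps$, is $(\eps,n^{-2})$-differentially private, and outputs a unit vector $x$ with
\[
\E\,x^TAx\ge\lambda_1(A)-n^{1/8-\eta}/\eps
\]
whenever some unit vector $u$ has $\Lambda(u)\le\log n$ and $u^TAu\ge\lambda_1(A)-1/\eps$. The hard instances have $\eps=n^{-3/8-\eta/2-o(1)}$.
\end{theorem}

On these inputs Theorem~\ref{thm:main} has error $O(\eps^{-1}\log^8n)$. So a nearly optimal vector can be found efficiently, and it can be found privately, but under the assumption it cannot be found in both ways at once.

\subsection{Our Techniques}

The exponential mechanism loses the product of the sensitivity of the score and the logarithm of the number of candidates. For eigenspaces, the sensitivity comes from the largest entries of the projector, while the number of candidates may come from its many small entries. We separate the two by choosing the output one binary digit of precision at a time. Once all entries have been fixed to within $t$, score differences have sensitivity $O(t)$. The next digit therefore costs about $t$ times the entrywise metric entropy at scale $t$.

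Our main technical result bounds this entropy. Matrices of rank $k$ whose rows and columns have $\ell_1$-norm at most $\Lambda$ can be described to entrywise accuracy $t\ge\Lambda/n$ with $\tilde O(k\Lambda/t)$ bits. The rank constraint alone gives about $kn$ bits, and the $\ell_1$ constraint alone gives about $n\Lambda/t$.

To remove $n$, we rebuild the matrix from $O(k)$ sampled rows and columns, which become sparse after random rounding. The reconstruction inverts the submatrix where these rows and columns meet, and this can amplify the rounding errors without bound. We therefore invert only its singular values above a threshold, and describe what is left by a random projection. A high threshold makes the projection expensive, and a low one lets in too much noise. It turns out that one threshold meets both requirements.

Theorem~\ref{thm:lower} hides the signs of the small coordinates of $u$ on the edges of a weighted star. For Theorem~\ref{thm:hard}, we show that for small $\eps$ no private algorithm can find a good singular pair of a tall Gaussian matrix. Planting a sparse vector in the column space creates a good pair with a small Lebesgue constant. An accurate private algorithm would thus detect the planted vector.

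\subsection{Related Work}

Coherence was introduced to differential privacy in~\cite{HR12,HR13}. Hardt and Price~\cite{HP14} gave rank-$k$ bounds that do not depend on the rank of the input. The closest work to ours is that of d'Orsi and Novikov~\cite{dN26}. Theorem~\ref{thm:efficient} builds on their idea of bounding the sensitivity of the spectral projector by its coherence and the gap. The guarantees of~\cite{HP14,dN26} for changes of single entries require a gap and $\delta>0$.

Another line of work protects a whole row, or a change of bounded spectral norm. It includes the exponential mechanism for PCA~\cite{CSS12,KT13}, algorithms that adapt to coherence~\cite{NEN26}, and gap-free algorithms for sub-Gaussian samples~\cite{GKTY26}. These are stronger notions of privacy, and our upper bounds do not apply to them.

Chaining was used for private query release by B{\l}asiok et al.~\cite{BBNS19}. Chen, Sridharan and Steurer~\cite{CSS26} run the exponential mechanism over short sketches of solutions, and obtain efficient algorithms for block models and other structured problems. Georgiev and Hopkins~\cite{GH22} derive computational gaps for private estimation from planted problems.

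Our entropy bound combines several known tools: skeleton decompositions~\cite{GTZ97}, uniform row sampling with repeated halving~\cite{CLM15}, random rounding of entries~\cite{AM07}, and sign sketches~\cite{AMS99}. The thresholding in Theorem~\ref{thm:efficient} is classical~\cite{DJ94,BL08}.

\section{Preliminaries}

Two matrices are \emph{neighbors} if they differ in one entry, by at most $1$. When the inputs are symmetric, the mirror entry changes as well. In both cases the difference $E$ satisfies $\sum_{i,j}|E_{ij}|\le2$ and $\|E\|_2\le1$.

\begin{definition}
An algorithm $\mathcal M$ is \emph{$(\eps,\delta)$-differentially private} if $\Pr\{\mathcal M(A)\in S\}\le e^\eps\,\Pr\{\mathcal M(A')\in S\}+\delta$ for all neighbors $A,A'$ and all events $S$. We omit $\delta$ when it is zero.
\end{definition}

Privacy parameters add under adaptive composition. We also use the following consequence of the definition.

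\begin{fact}[Group privacy]\label{fact:group}
If $A$ and $A'$ are joined by $h$ neighboring steps and $f$ takes values in $[0,1]$, then $\E f(\mathcal M(A))\le e^{h\eps}\,\E f(\mathcal M(A'))+he^{h\eps}\delta$.
\end{fact}

\begin{lemma}[Exponential mechanism~\cite{MT07}]\label{lem:exp}
Let $q_A$ be a score on a finite set $\cN$. Suppose that for all neighbors $A,A'$, the values of $q_A-q_{A'}$ lie in an interval of length $\Delta$. Then sampling $c$ with probability proportional to $\exp(\eps q_A(c)/\Delta)$ is $\eps$-differentially private, and $\E q_A(c)\ge\max q_A-\Delta\log|\cN|/\eps$.
\end{lemma}
\begin{proof}
The likelihood ratio at $c$ is $\exp(\eps(q_A-q_{A'})(c)/\Delta)$ divided by an average of the same function, so it is at most $e^\eps$. Let $Z$ be the normalizing constant. The entropy of $c$ is $\log Z-\eps\,\E q_A(c)/\Delta$, which is at most $\log|\cN|$, and $\log Z\ge\eps\max q_A/\Delta$.
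\end{proof}

\begin{fact}[Gaussian and truncated Laplace noise~\cite{DR14,GDGK20}]\label{fact:noise}
Let $0<\delta<1/2$. Two vectors at Euclidean distance at most $\Delta$ become $(\eps,\delta)$-indistinguishable after adding independent Gaussian noise of standard deviation $C\Delta\sqrt{\log(1/\delta)}/\eps$ to each coordinate. For scalars, the same can be achieved with noise that is always $O(\Delta\log(1/\delta)/\eps)$ in absolute value.
\end{fact}

\paragraph{Notation.} We write $\|B\|_2$, $\|B\|_F$ and $\|B\|_{\max}$ for the spectral norm, the Frobenius norm and the largest absolute entry, and $\langle A,B\rangle=\tr(A^TB)$. Eigenvalues are listed in decreasing order, and all projectors are orthogonal. The letter $C$ denotes an absolute constant that may change from line to line. The notation $\tilde O$ hides powers of $\log n$ and $\log(1/\delta)$. Running times refer to exact real arithmetic with eigendecompositions.

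\subsection{The Lebesgue constant}

\begin{definition}
For any matrix $B$, let $\Lambda(B)$ be the largest $\ell_1$-norm of a row or a column. Let $\cB(k,\Lambda)$ be the compact set of $n\times n$ matrices $B$ of rank at most $k$ with $\Lambda(B)\le\Lambda$.
\end{definition}

A \emph{partial isometry} of rank $k$ is a matrix $B=UV^T$, where $U,V\in\R^{n\times k}$ have orthonormal columns. Projectors are the case $U=V$. Every partial isometry has $\|B\|_{\max}\le1$ and $1=\|B\|_2\le\Lambda(B)\le\sqrt n$. Row $i$ of a projector has Euclidean norm $\sqrt{P_{ii}}$, so Cauchy--Schwarz gives $\Lambda(P)\le\sqrt{k\mu_0(P)}$.

A \emph{$t$-net} for a set $\cK$ of matrices is a finite set $\cN$ such that each $B\in\cK$ has $\|B-c\|_{\max}\le t$ for some $c\in\cN$. The net need not be contained in $\cK$.

\section{Private optimization by successive refinement}

We first analyze a generic algorithm, given in Figure~\ref{fig:refine}. Let $\cK$ be a nonempty compact set of matrices with entries in $[-t_0,t_0]$, and let $\phi$ be a continuous function on $\cK$. Neither depends on $A$. The goal is to maximize $F_A(B)=\langle A,B\rangle-\phi(B)$ over $\cK$.

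\begin{figure}[ht]
\begin{boxedminipage}{\textwidth}
\textbf{Input:} Matrix $A$ and privacy parameter $\eps$. For each $j\ge1$, a $t_j$-net $\cN_j$ for $\cK$, where $t_j=2^{-j}t_0$, and a positive number $h_j\ge\log|\cN_j|$.
\begin{enumerate}
\item Let $\cK_0=\cK$, $\ \Gamma=\sum_{j\ge1}\sqrt{t_jh_j}$, and $\eps_j=\eps\sqrt{t_jh_j}/\Gamma$.
\item For $j=1,2,\dots$:
\begin{enumerate}
\item For $c\in\cN_j$, define the cell $\cK_{j-1}(c)=\{B\in\cK_{j-1}:\|B-c\|_{\max}\le t_j\}$.
\item Give each nonempty cell the score $q_A(c)=\max\{F_A(B):B\in\cK_{j-1}(c)\}$.
\item Choose a nonempty cell with probability proportional to $\exp(\eps_jq_A(c)/(8t_j))$, and call it $\cK_j$.
\end{enumerate}
\end{enumerate}
\textbf{Output:} The unique matrix $\widehat B\in\bigcap_j\cK_j$.
\end{boxedminipage}
\caption{Private successive refinement (PSR)}\label{fig:refine}
\end{figure}

\begin{lemma}[Refinement]\label{lem:refine}
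If $\Gamma<\infty$, then PSR is $\eps$-differentially private and
\[
\E F_A(\widehat B)\ge\max_{\cK}F_A-8\Gamma^2/\eps\,.
\]
\end{lemma}
\begin{proof}
The sets $\cK_j$ are nonempty, compact and nested, and $\cK_j$ has diameter at most $2t_j$ in $\|\cdot\|_{\max}$. So the output is well defined.

Fix the choices made before round $j$. They determine the cells of round $j$, regardless of $A$. For neighbors $A$ and $A'$, the function $F_A-F_{A'}=\langle A-A',\cdot\rangle$ maps $\cK_{j-1}$ into an interval of length $2\cdot2t_{j-1}=8t_j$. Every difference $q_A(c)-q_{A'}(c)$ lies in that interval. By Lemma~\ref{lem:exp}, round $j$ is $\eps_j$-differentially private. Since $\sum_j\eps_j=\eps$, the privacy inequality holds for all events that depend on finitely many rounds. It extends to all events by the monotone class theorem.

Let $m_j=\max_{\cK_j}F_A$. The cells cover $\cK_{j-1}$, so the best score in round $j$ is $m_{j-1}$. Lemma~\ref{lem:exp} gives
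\[
\E(m_{j-1}-m_j)\le8t_jh_j/\eps_j=8\Gamma\sqrt{t_jh_j}/\eps\,.
\]
By continuity, $m_j$ decreases to $F_A(\widehat B)$. Summing over $j$ completes the proof.
\end{proof}

\begin{remark}
One can stop after $J$ rounds and output an element of $\cK_J$ chosen without looking at $A$. This preserves privacy. For $\phi=0$ it costs an additional $2t_J\sum_{i,j}|A_{ij}|$, which decays geometrically in $J$.
\end{remark}

\section{Metric Entropy and the Lebesgue Constant}

We now construct the nets. Let $H(t)$ be the logarithm of the size of a smallest $t$-net for $\cB(k,1)$.

\begin{theorem}[Entropy bound]\label{thm:entropy}
For $1\le k\le n$:
\begin{enumerate}
\item $H(t)\le Cnk\log(2n/t)$ for all $0<t\le1$.
\item $H(t)\le C(k/t)\log^5n$ for all $1/n\le t\le1$.
\end{enumerate}
\end{theorem}

The proof uses three lemmas from linear algebra, followed by a randomized encoding of a matrix as a short string.

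\begin{lemma}\label{lem:volume}
Every $B\in\cB(k,1)$ can be written as $B=FT$, where $F$ consists of at most $k$ columns of $B$ and $\|T\|_{\max}\le1$. Moreover, at most $k/t$ rows and at most $k/t$ columns of $B$ contain an entry of absolute value above $t$.
\end{lemma}
\begin{proof}
Among the bases of the column space that consist of columns of $B$, take one of maximum volume. Cramer's rule gives $\|T\|_{\max}\le1$. Hence $|B_{ij}|$ is at most the $\ell_1$-norm of row $i$ of $F$. These norms sum to at most $k$, which proves the claim for rows. For columns, transpose.
\end{proof}

Put $r=400k$. A \emph{sample} from a set $M$ is a uniformly random subset of size $\min\{r,|M|\}$. Given vectors $v_1,\dots,v_m$, we say that a set $I$ \emph{represents} $i$ if $v_i=\sum_{a\in I}\beta_av_a$ for some $\beta$ with $\|\beta\|_2\le1$.

\begin{lemma}[Layers]\label{lem:layers}
Suppose $v_1,\dots,v_m$ span a space of dimension at most $k$. There are sets $[m]=M_1\supset\dots\supset M_{L+1}=\emptyset$, with $L\le1+\log_2m$, such that each $i\in M_a\setminus M_{a+1}$ is represented by a sample from $M_a$ with probability at least $0.99$.
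\end{lemma}
\begin{proof}
Take any $r+1$ of the vectors as the rows of a matrix, and let $Q$ be the projector onto its column space. Then
\[
(1-Q_{ii})v_i=\sum_{j\ne i}Q_{ij}v_j\qquad\text{and}\qquad\sum_{j\ne i}Q_{ij}^2=Q_{ii}(1-Q_{ii})\,.
\]
So the other $r$ indices represent $i$ whenever $Q_{ii}\le1/2$. As $\tr Q\le k$, this fails for at most $2k$ indices.

Suppose $M_a$ has been defined. If $|M_a|\le r$, the sample is all of $M_a$, and we set $M_{a+1}=\emptyset$. Otherwise draw a sample $I$ and an independent uniform $i\in M_a$. If $i\in I$, then $i$ is represented. Conditioned on $i\notin I$ and on the set $I\cup\{i\}$, the index $i$ is uniform in that set. So the overall failure probability is at most $2k/(r+1)<1/200$. Let $M_{a+1}$ consist of the indices whose own failure probability exceeds $1/100$. By Markov's inequality, $|M_{a+1}|\le|M_a|/2$.
\end{proof}

\begin{lemma}[Truncated inverse]\label{lem:inverse}
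Let $\|W-\widetilde W\|_2\le\theta$. Let $X$ be the pseudoinverse of the matrix obtained from $\widetilde W$ by setting its singular values below $\theta$ to zero. Then
\[
\|X\|_2\le1/\theta,\qquad\|WX\|_2\le2,\qquad\|XW\|_2\le2,\qquad\|W-WXW\|_2\le5\theta\,.
\]
\end{lemma}
\begin{proof}
By construction $\|X\|_2\le1/\theta$, and $\widetilde WX$ and $X\widetilde W$ are projectors. Writing $W=\widetilde W+D$ gives the bounds on $WX$ and $XW$. Finally,
\[
W-WXW=(\widetilde W-\widetilde WX\widetilde W)+D-DX\widetilde W-\widetilde WXD-DXD\,,
\]
and each of the five terms has norm at most $\theta$.
\end{proof}

To \emph{round $x$ at scale $\tau$} is to replace it at random by one of the two adjacent integer multiples of $\tau$, so that the mean is $x$. The result has variance at most $\min\{\tau^2,\tau|x|\}$, and it is nonzero with probability at most $|x|/\tau$. All roundings below are independent, even when the same entry is rounded twice.

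\begin{lemma}[Encoding]\label{lem:code}
Let $1/n\le t\le1$. There is a decoding map from bit strings to matrices, depending only on $n$, $k$ and $t$, with the following property. For each $B\in\cB(k,1)$ there is a random string of expected length $O((k/t)\log^4n)$ whose decoding $B'$ satisfies
\[
\Pr\{|B'_{ij}-B_{ij}|\le41t\}\ge3/4\qquad\text{for every }i,j.
\]
\end{lemma}
\begin{proof}
We first list the rows and columns that contain an entry of absolute value above $t$. The decoder outputs zero outside the resulting submatrix. By Lemma~\ref{lem:volume}, we may thus assume that $B$ has at most $k/t$ rows and at most $k/t$ columns.

Apply Lemma~\ref{lem:layers} to the rows and to the columns, obtaining sets $M_a$ and $M'_b$, and record the layer of each index. So far we have used $O((k/t)\log n)$ bits. The entries are divided into $O(\log^2n)$ blocks $(M_a\setminus M_{a+1})\times(M'_b\setminus M'_{b+1})$. It suffices to encode each block with $O((k/t)\log^2n)$ bits in expectation.

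Fix a block, and write $M=M_a$ and $M'=M'_b$. After transposing if necessary, $|M|\le|M'|$. Put
\[
\omega=\min\{1,r/|M'|\},\qquad\theta=\sqrt{t\omega},\qquad\tau=\frac{\theta^2}{C_1\log n},\qquad q=\lceil\omega/t\rceil,
\]
where $C_1$ is a large constant. Draw independent samples $I$ from $M$ and $J$ from $M'$. Each element of $M'$ lies in $J$ with probability $\omega$.

Let $W=B_{I,J}$. For $i\in M$ let $c_i\in\R^J$ be row $i$ restricted to $J$, and for $j\in M'$ let $d_j\in\R^I$ be column $j$ restricted to $I$. If $I$ represents row $i$, let $\beta_i\in\R^I$ be a vector of coefficients that shows this, and otherwise let $\beta_i=0$. Define $\alpha_j\in\R^J$ in the same way for column $j$.

\paragraph{The code.} It has three parts.
\begin{enumerate}
\item The matrix $\widetilde W$, obtained by rounding $W$ at scale $\tau$. From it the decoder computes the matrix $X$ of Lemma~\ref{lem:inverse}.
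\item The vectors $\tilde c_i$ and $\tilde d_j$, obtained by rounding $c_i$ and $d_j$ at scale $t$.
\item The vectors $x_i=\Phi\beta_i$ and $y_j=\Phi(W-WXW)\alpha_j$, where $\Phi\in\R^{q\times I}$ has independent uniform entries $\pm1/\sqrt q$. If $\|W-\widetilde W\|_2>\theta$, we store zeros instead.
\end{enumerate}
The decoder does not need $\Phi$. It outputs
\[
B'_{ij}=\tilde c_i^{\,T}X\tilde d_j+\langle x_i,y_j\rangle\,.
\]
The coordinates in the third part are $O(\sqrt n)$, and $q\le n$. We store them with $O(\log n)$ bits each, so that every $\langle x_i,y_j\rangle$ changes by at most $1/n\le t$.

\paragraph{Length.} In the first two parts we list only the nonzero entries. Each takes $O(\log n)$ bits, since $1/t$ and $1/\tau$ are polynomial in $n$. Every row of $W$ has expected $\ell_1$-norm at most $\omega$. So the expected number of nonzero entries of $\widetilde W$ is at most $r\omega/\tau=O((k/t)\log n)$. The second part rounds at most $r$ rows and $r$ columns of $B$, and has at most $2r/t$ nonzero entries in expectation. The number of coordinates in the third part is at most
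\[
2|M'|q\le2|M'|\omega/t+2|M'|\le2r/t+2k/t\,.
\]
The expected total is $O((k/t)\log^2n)$ bits.

\paragraph{Accuracy.} Fix $(i,j)$ in the block. Each of the following four events has probability at least $0.99$:
\[
I\text{ represents row }i,\qquad J\text{ represents column }j,\qquad\|c_i\|_1\le100\,\omega,\qquad\|W-\widetilde W\|_2\le\theta\,.
\]
The first two follow from Lemma~\ref{lem:layers}, and the third from Markov's inequality. For the fourth, condition on $I$ and $J$. The entries of $\widetilde W-W$ are bounded by $\tau$, and their variances sum to at most $\tau$ in every row and column. As $\theta\le1$, Fact~\ref{fact:bernstein} bounds the failure probability by $2n\exp(-3\theta^2/(8\tau))\le0.01$.

Condition on $I$, $J$ and $\widetilde W$ for which all four events hold. Then $c_i=W^T\beta_i$, $d_j=W\alpha_j$ and $B_{ij}=\beta_i^TW\alpha_j$. Therefore
\[
B_{ij}=c_i^TXd_j+\beta_i^T(W-WXW)\alpha_j\,.
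\]
Put $\xi=\tilde c_i-c_i$ and $\zeta=\tilde d_j-d_j$. Up to the storage error of at most $t$, the difference $B'_{ij}-B_{ij}$ equals
\[
\xi^TXW\alpha_j\ +\ \beta_i^TWX\zeta\ +\ \xi^TX\zeta\ +\ \bigl(\langle x_i,y_j\rangle-\beta_i^T(W-WXW)\alpha_j\bigr).
\]
Since $\xi$, $\zeta$ and $\Phi$ are independent, these four terms have mean zero and are uncorrelated. By Lemma~\ref{lem:inverse}, each of the first two has variance at most $4t^2$. The third has variance
\[
\sum_{b\in J,\,a\in I}X_{ba}^2\,\E\xi_b^2\,\E\zeta_a^2\ \le\ t^2\|X\|_2^2\sum_{b\in J}\E\xi_b^2\ \le\ \frac{t^3\|c_i\|_1}{\theta^2}\ \le\ 100\,t^2.
\]
By Fact~\ref{fact:sketch}, the fourth has variance at most $2(5\theta)^2/q\le50t^2$. Chebyshev's inequality shows that the sum exceeds $40t$ in absolute value with probability at most $158/1600<0.1$. Altogether $|B'_{ij}-B_{ij}|\le41t$ with probability at least $0.86$.
\end{proof}

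\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
For the first bound, write $B=FT$ as in Lemma~\ref{lem:volume}. Both factors have entries in $[-1,1]$. Rounding these at most $2nk$ numbers toward zero, to multiples of $t/(2k)$, changes each entry of the product by at most $t$.

For the second bound, concatenate $C\log n$ independent strings from Lemma~\ref{lem:code}, and decode by taking the median in each entry. By a Chernoff bound and a union bound, with probability at least $2/3$ all entries are correct to within $41t$. By Markov's inequality, with probability at least $2/3$ the total length is $O((k/t)\log^5n)$. So for every $B$ some string has both properties. The decodings of all strings of at most this length form a $41t$-net. This proves the second bound at all scales in $[41/n,1]$. At scales between $1/n$ and $41/n$ it follows from the first.
\end{proof}

\section{Principal Components and Rank $k$ Approximations}\label{sec:rank}

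We can now combine the last two sections.

\begin{theorem}\label{thm:master}
Let $\cK\subseteq\cB(k,\Lambda)$ be nonempty and compact, and let $\phi$ be continuous. There is an $\eps$-differentially private algorithm whose output $\widehat B\in\cK$ satisfies, for every $A$,
\[
\E\bigl[\langle A,\widehat B\rangle-\phi(\widehat B)\bigr]\ge\max_{B\in\cK}\bigl[\langle A,B\rangle-\phi(B)\bigr]-C_2k\Lambda\log^7(n)/\eps\,,
\]
where $C_2$ is an absolute constant.
\end{theorem}
\begin{proof}
Run PSR with $t_0=\Lambda$ and the nets of Theorem~\ref{thm:entropy}, scaled by $\Lambda$. For $j\le\log_2n$ we can take $t_jh_j=Ck\Lambda\log^5n$. For larger $j$ we can take $t_jh_j=Ck\Lambda\,nj2^{-j}$. Hence $\Gamma=O(\sqrt{k\Lambda}\log^{7/2}n)$, and Lemma~\ref{lem:refine} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $0\le a\le\lceil\log_2n\rceil$, let $\cK^a$ be the set of projectors of rank $k$ with Lebesgue constant at most $2^a$. It is compact and contains the coordinate projectors. Define
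\[
q_A(a)=\max_{P\in\cK^a}\langle A,P\rangle-2C_2k2^a\log^7(n)/\eps\,.
\]
Between neighbors each score changes by at most $2$. Select $a$ by Lemma~\ref{lem:exp}, with $\Delta=4$ and privacy parameter $\eps/2$. Then apply Theorem~\ref{thm:master} to $\cK^a$, with $\phi=0$ and privacy parameter $\eps/2$. The result is $\eps$-differentially private, and
\[
\E\tr(A\widehat P)\ge\E q_A(a)\ge\max_aq_A(a)-O(\log(n)/\eps)\,.
\]
Every projector $P$ of rank $k$ lies in some $\cK^a$ with $2^a\le2\Lambda(P)$. Since $\Lambda(P)\ge1$, the theorem follows.
\end{proof}

The same proof works with partial isometries in place of projectors, which gives the first statement below. The second is Theorem~\ref{thm:master} with $\phi(B)=\|B\|_F^2/2$.

\begin{corollary}
There are $\eps$-differentially private algorithms, not computationally efficient, with the following guarantees for every $A\in\R^{n\times n}$.
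\begin{enumerate}
\item Let $U$ and $V$ hold the top $k$ left and right singular vectors of $A$. The first algorithm outputs $\widehat U,\widehat V\in\R^{n\times k}$ with orthonormal columns such that
\[
\E\tr(\widehat U^TA\widehat V)\ge\sigma_1(A)+\dots+\sigma_k(A)-O\bigl(k\Lambda(UV^T)\log^7(n)/\eps\bigr).
\]
In particular, for $k=1$ we get $\E\|A\hat v\|_2\ge\sigma_1(A)-\tilde O\bigl(\max\{\|u\|_1\|v\|_\infty,\|u\|_\infty\|v\|_1\}/\eps\bigr)$.
\item Given $k$ and $\Lambda$, the second algorithm outputs $\widehat B\in\cB(k,\Lambda)$ such that
\[
\E\|A-\widehat B\|_F^2\le\min_{B\in\cB(k,\Lambda)}\|A-B\|_F^2+O\bigl(k\Lambda\log^7(n)/\eps\bigr).
\]
\end{enumerate}
\end{corollary}

\section{An Efficient Algorithm under a Spectral Gap}

This section proves Theorem~\ref{thm:efficient}. The algorithm, given in Figure~\ref{fig:sketch}, releases noisy random vectors from the top eigenspace and then removes the noise by thresholding. We write $\ell=\log(2n/\delta)$ and $p=\max_iP_{ii}$. The constants $C_3$ and $C_4$ are large, and $C_0$ is large compared with both.

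To \emph{shrink $y$ by $\kappa$} is to replace it by $\mathrm{sign}(y)\max\{|y|-\kappa,0\}$. If $|y-a|\le\kappa$, the result lies between $0$ and $a$ and within $2\kappa$ of $a$. Its error is thus at most $\min\{|a|,2\kappa\}$.

\begin{figure}[ht]
\begin{boxedminipage}{\textwidth}
\textbf{Input:} Symmetric matrix $A$, rank $k<n$, gap $g$, privacy parameters $\eps,\delta$.
\begin{enumerate}
\item Add truncated Laplace noise for sensitivity $2$ to $\lambda_k(A)-\lambda_{k+1}(A)$. If the result is below $3g/4$, output ``fail''.
\item Let $\hat p=p\,e^{1/2+z}$, where $z$ is truncated Laplace noise for sensitivity $16/g$.
\item Let $m=1$ if $k=1$, and $m=\lceil C_4\gamma^2\ell\rceil$ otherwise. Let $\nu=C_3\sqrt{\hat p(m+\ell)\ell}/(\eps g)$. Compute $Y=PG+\nu Z$, where $G,Z\in\R^{n\times m}$ are independent standard Gaussian matrices.
\end{enumerate}
\textbf{Output:} If $k=1$, shrink each entry of $Y$ by $\sqrt{\hat p}/(40\gamma)$ and normalize, returning $e_1$ if the vector is zero. If $k\ge2$, shrink each entry of $YY^T/m-\nu^2I$ by $\hat p/(6\gamma)$, and return a projector of rank $k$ nearest to the result in Frobenius norm.
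\end{boxedminipage}
\caption{Private sketching and thresholding (PST). The noise in each step is calibrated to $(\eps/3,\delta/3)$.}\label{fig:sketch}
\end{figure}

Since $\eps g\ge C_0\ell^{3/2}$, the noise in Step~1 is at most $g/8$ in absolute value, and $|z|\le1/2$. In particular $p\le\hat p\le ep$.

\begin{lemma}\label{lem:pst}
PST is $(\eps,\delta)$-differentially private.
\end{lemma}
\begin{proof}
Fix neighbors $A$ and $A'=A+E$, and use primes for the quantities of $A'$. By Weyl's inequality their gaps differ by at most $2$, so Step~1 is private. If neither input can pass this step, we are done. Otherwise both gaps are at least $5g/8-2\ge g/2$.

Let $u_a$ and $u'_b$ be eigenvectors of $A$ and $A'$ with $a\le k<b$. Then $(\lambda'_b-\lambda_a)\langle u'_b,u_a\rangle=\langle u'_b,Eu_a\rangle$ and $\lambda_a-\lambda'_b\ge g/2-1\ge g/4$. Summing squares gives
\[
\|P-P'\|_F^2=2\|(I-P')P\|_F^2\le32\|EP\|_F^2/g^2\le64p/g^2.
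\]
By symmetry the same bound holds with $p'$. As $\sqrt p$ is the largest Euclidean norm of a row of $P$, we get $|\sqrt p-\sqrt{p'}|\le8\sqrt{\min\{p,p'\}}/g$. Hence $|\log p-\log p'|\le16/g$, and Step~2 is private.

Any value $\hat p$ that can occur on either input is at least $\min\{p,p'\}$, so $\|P-P'\|_F\le8\sqrt{\hat p}/g$. By Fact~\ref{fact:gauss}, except with probability $\delta/6$ over $G$ we have $\|(P-P')G\|_F\le C\sqrt{\hat p(m+\ell)}/g$. For each such $G$, the noise $\nu Z$ makes the two values of $Y$ $(\eps/3,\delta/6)$-indistinguishable. The lemma follows by composition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:efficient}]
Privacy is Lemma~\ref{lem:pst}. If the gap is at least $g$, Step~1 always passes.

Let $k=1$. Then $p=\|u\|_\infty^2$ and $Y=\xi u+\nu Z$ with $\xi\sim N(0,1)$. Moreover $\nu\le2C_3\sqrt{\hat p}/(C_0\gamma\sqrt\ell)$. With probability at least $9/10$, both $|\xi|\ge1/10$ and $\|\nu Z\|_\infty\le\sqrt{\hat p}/(40\gamma)$. The shrunken vector $y$ then satisfies
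\[
|y_i/\xi-u_i|\le\min\{|u_i|,\sqrt{\hat p}/(2\gamma)\}\le\min\{|u_i|,\|u\|_\infty/\gamma\}\,.
\]
The claim follows from $1-\langle x,u\rangle^2\le\|y/\xi-u\|_2^2$ and $\min\{a^2,b^2\}\le|ab|$.

Let $k\ge2$. The columns of $Y$ are independent samples from $N(0,P+\nu^2I)$, and $\nu^2\le\hat p$. So all coordinates have variance at most $2\hat p$. By Fact~\ref{fact:gauss} and a union bound, with probability at least $9/10$ every entry of $YY^T/m-\nu^2I$ is within $\hat p/(6\gamma)$ of the corresponding entry of $P$. The shrunken matrix $S$ then satisfies
\[
\|S-P\|_F^2\le\sum_{i,j}\min\{P_{ij}^2,p^2/\gamma^2\}\le pn\Lambda(P)/\gamma=k\mu_0(P)\Lambda(P)/\gamma\,.
\]
Finally, $\|\widehat P-P\|_F\le2\|S-P\|_F$ by the choice of $\widehat P$.
\end{proof}

\section{Lower Bounds}

\subsection{A lower bound for every vector}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that $u\ge0$ and that $u_1$ is its largest coordinate. Put
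\[
b=u_1,\qquad s=\|u\|_1,\qquad\Lambda=bs,\qquad w=\tfrac12\lfloor1/\eps\rfloor\ge\tfrac1{4\eps},\qquad T=\{i:0<u_i\le2/s\}\,.
\]
As $\Lambda>2$, we have $1\notin T$. Also $\sum_{i\notin T}u_i\le(s/2)\sum_iu_i^2=s/2$, so $\sum_{i\in T}u_i\ge s/2$.

\paragraph{One block.} Let $\Pi$ project onto the vectors that vanish on $T$ and are orthogonal to $u$. For $\sigma\in\{-1,1\}^T$, define a positive semidefinite matrix $L_\sigma$ by
\[
x^TL_\sigma x=w\sum_{i\in T}\frac b{u_i}\Bigl(x_i-\sigma_i\frac{u_i}bx_1\Bigr)^2+\frac{3w\Lambda}{b^2}\|\Pi x\|_2^2\,.
\]
Its kernel contains the vector $u_\sigma$ obtained from $u$ by applying the signs $\sigma$ on $T$. The sign $\sigma_i$ appears only in the entries $(1,i)$ and $(i,1)$, which equal $-w\sigma_i$.

Put $Z=wsx_1^2/b$. Since $(y-z)^2\ge y^2/2-z^2$, and $b/u_i\ge\Lambda/2$ on $T$, the first term of $x^TL_\sigma x$ is at least $w\Lambda\|x_T\|_2^2/4-Z$. Outside $T$, write $x_{T^c}=\alpha u_{T^c}+\Pi x$. The first coordinate gives $\alpha=(x_1-(\Pi x)_1)/b$, so
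\[
\|x_{T^c}\|_2^2\le\alpha^2+\|\Pi x\|_2^2\le(2x_1^2+3\|\Pi x\|_2^2)/b^2.
\]
Combining the two estimates,
\begin{equation}\label{eq:coercive}
w\Lambda\|x\|_2^2\le4x^TL_\sigma x+6Z\,.
\end{equation}
On the hyperplane $x_1=0$ we have $Z=0$. By the Courant--Fischer theorem, the second smallest eigenvalue of $L_\sigma$ is therefore at least $w\Lambda/4$. That is,
\begin{equation}\label{eq:gap}
L_\sigma\succeq(w\Lambda/4)(I-u_\sigma u_\sigma^T)\,.
\end{equation}
Say that $x$ \emph{misses} $i\in T$ if $\sigma_ix_ix_1\le0$. Let $\zeta(x)\in[0,1]$ be the sum of $u_i/s$ over the missed indices. Each missed index contributes at least $wu_ix_1^2/b$ to the quadratic form, so $x^TL_\sigma x\ge\zeta(x)Z$. Multiplying~\eqref{eq:coercive} by $\zeta(x)$ gives, for unit vectors $x$,
\begin{equation}\label{eq:miss}
x^TL_\sigma x\ge w\Lambda\,\zeta(x)/10\,.
\end{equation}

\paragraph{The instance.} Let $L$ be the direct sum of $k$ blocks $L_\sigma$ with independent uniform signs. Let $A=\lambda I-L$, where $\lambda=\max_\sigma\|L_\sigma\|_2$. By~\eqref{eq:gap}, the top eigenspace of $A$ has the required form. The loss of the algorithm is $\tr(AP)-\tr(A\widehat P)=\tr(L\widehat P)$.

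Let $\rho_a\in[0,1]$ be the top eigenvalue of the $a$-th diagonal block of $\widehat P$, and let $x^a$ be a corresponding unit eigenvector. Write $\zeta_a=\zeta(x^a)$, computed with the signs of block $a$. From~\eqref{eq:miss}, and from~\eqref{eq:gap} together with $\tr\widehat P=k$, we obtain
\[
\tr(L\widehat P)\ge\frac{w\Lambda}{10}\sum_a\rho_a\zeta_a\qquad\text{and}\qquad\tr(L\widehat P)\ge\frac{w\Lambda}4\sum_a(1-\rho_a)\,.
\]
Averaging these gives $\tr(L\widehat P)\ge(w\Lambda/20)\sum_a\zeta_a$.

Flipping one sign takes $2w\le1/\eps$ neighboring steps. Let $\pi$ be the probability that $x^a$ misses a given $i\in T$. An output that does not miss $i$ under one value of the sign misses it under the other. So Fact~\ref{fact:group} gives $1-\pi\le e\pi+e\delta/\eps\le e\pi+1/2$, and $\pi\ge1/8$. Hence $\E\zeta_a\ge1/16$, and the expected loss is at least $k\Lambda/(1280\eps)$. Some fixed choice of signs attains this bound.
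\end{proof}

\begin{remark}
For $k=1$ the bound also holds for the objective $\|Ax\|_2$ of~\cite{HR13}, with half the constant. Indeed, $0\preceq L\preceq\lambda I$ implies $\|Ax\|_2\le\lambda-x^TLx/2$ for unit vectors $x$.
\end{remark}

\subsection{A lower bound for efficient algorithms}

Consider two distributions on $N\times m$ matrices $M$. Under the \emph{null} distribution, the entries are independent standard Gaussians. Under the \emph{planted} distribution,
\[
M=zv^T+G(I-vv^T)\,,
\]
where $G$, $v$ and $z$ are independent. Here $G$ is a standard Gaussian matrix and $v$ is a uniform unit vector in $\R^m$. The coordinates of $z$ are independent, and each is drawn from $N(0,1/\rho)$ with probability $\rho$ and is zero otherwise.

Mao and Wein~\cite{MW21} show that a spectral method finds $z$ when $m\rho\ll\sqrt N$ and $m\ll N$, for small $\rho$. They also show that low-degree polynomials fail to distinguish the two distributions when $m\rho\gg\sqrt N$, and they expect this regime to be hard for all efficient algorithms. We use the following special case, in which $m\rho\ge N^{1/2+2\eta}$.

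\begin{assumption}\label{ass:psv}
For every fixed $0<\eta<1/8$, with $m=\lceil N^{3/4+\eta}\rceil$ and $\rho=m/N$, no polynomial-time test distinguishes the null from the planted distribution with error probability $o(1)$.
\end{assumption}

We first show that private algorithms fail on the null distribution, whatever their running time. The argument is a correlation bound of the kind used in fingerprinting lower bounds~\cite{BUV14}.

\begin{lemma}\label{lem:null}
Let $\eps\le1/2$. Suppose an $(\eps,\delta)$-differentially private algorithm maps $M$ to vectors $y\in\R^N$ and $y'\in\R^m$ of norm at most $1$. Under the null distribution,
\[
\E|y^TMy'|\le C\bigl(\eps\sqrt{Nm}+\delta Nm+1/\eps\bigr).
\]
\end{lemma}
\begin{proof}
We first bound $\E\,y^TMy'$, for any $\eps\le1$. Fix $(i,j)$, condition on all other entries of $M$, and put $Y=y_iy'_j$. Let $\E_a$ denote expectation given $M_{ij}=a$, and let $h=\lceil|a|\rceil$. Applying Fact~\ref{fact:group} in both directions to the positive and negative parts of $Y$ gives
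\[
|\E_aY-\E_0Y|\le he^h\bigl(\eps\,\E_0|Y|+2\delta\bigr).
\]
For $|a|\le1$ we also have $\E_0|Y|\le e\,\E_a|Y|+\delta$. This range of $a$ has Gaussian measure above $1/2$, so $\E_0|Y|\le2e\,\E|Y|+\delta$. Since $M_{ij}$ has mean zero,
\[
\E[M_{ij}Y]=\E_{a\sim N(0,1)}\bigl[a(\E_aY-\E_0Y)\bigr]\le C(\eps\,\E|Y|+\delta)\,.
\]
Remove the conditioning and sum over $(i,j)$. As $\|y\|_1\|y'\|_1\le\sqrt{Nm}$, we get $\E\,y^TMy'\le C(\eps\sqrt{Nm}+\delta Nm)$.

Now put $S=y^TMy'$, and multiply $y$ by the sign of $S+\mathrm{Lap}(1/\eps)$. For fixed $y$ and $y'$ the value $S$ has sensitivity at most $1$, so the modified algorithm is $(2\eps,\delta)$-differentially private. Given $S$, its expected value is $|S|(1-e^{-\eps|S|})\ge|S|-1/\eps$. The lemma follows by applying the first bound to the modified algorithm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Suppose such an algorithm exists. Given $M$ as in Assumption~\ref{ass:psv}, run it on
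\[
A=\begin{pmatrix}0&M\\M^T&0\end{pmatrix},\qquad n=N+m,\qquad\eps=\frac1{\sqrt m\log N}\,.
\]
Answer ``planted'' if its output satisfies $x^TAx\ge\sqrt N/2$. This test runs in polynomial time.

\paragraph{Null case.} Write $x=(y,y')$, so that $x^TAx=2y^TMy'$. Lemma~\ref{lem:null} gives
\[
\E|x^TAx|=O\bigl(\sqrt N/\log N+1+\sqrt m\log N\bigr)=o(\sqrt N)\,.
\]
So the test errs with probability $o(1)$.

\paragraph{Planted case.} Put $u=(z/\|z\|_2,v)/\sqrt2$. Since $Mv=z$, we have $u^TAu=\|z\|_2$. All of the following estimates hold with probability $1-o(1)$.

The variable $\|z\|_2^2$ has mean $N$ and variance at most $3N/\rho=3N^2/m=o(Nm)$. Hence $\|z\|_2^2=N\pm O(\sqrt{Nm})$. The vector $u$ has $O(m)$ nonzero coordinates, and by Gaussian tail bounds each is $O(\sqrt{\log(N)/m})$ in absolute value. So $\Lambda(u)=O(\sqrt{\log N})$, which is at most $\log n$ for large $N$.

In an orthonormal basis of $\R^m$ that starts with $v$, we have $M=(z\mid G')$, where $G'$ is standard Gaussian and independent of $z$. Splitting $M^TM$ into its diagonal and off-diagonal blocks and using Fact~\ref{fact:gauss},
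\[
\|M\|_2^2\le\max\{\|z\|_2^2,\|G'\|_2^2\}+\|G'^Tz\|_2\le N+O(\sqrt{Nm})\,.
\]
Thus $\lambda_1(A)-u^TAu=\|M\|_2-\|z\|_2=O(\sqrt m)$, which is at most $1/\eps$ for large $N$.

So $A$ satisfies the promise of the theorem. Given such an $A$, the nonnegative variable $\lambda_1(A)-x^TAx$ has expectation at most
\[
n^{1/8-\eta}\sqrt m\log N=O(N^{1/2-\eta/2}\log N)=o(\sqrt N)\,.
\]
Since $\lambda_1(A)=(1+o(1))\sqrt N$, Markov's inequality shows that the test errs with probability $o(1)$. This contradicts Assumption~\ref{ass:psv}.
\end{proof}

\section{Conclusions and Open Problems}

The Lebesgue constant bounds the cost of privacy per principal component. For a single eigenvector, it determines the worst-case cost of each pattern of magnitudes up to logarithmic factors. Our results leave several questions open.
\begin{enumerate}
\item Theorem~\ref{thm:hard} is conditional and uses a polynomially small $\eps$. Can Theorem~\ref{thm:main} be made efficient for constant $\eps$? For small $\eps$, is $1/8$ the right exponent?
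\item For $k\ge2$, Theorem~\ref{thm:efficient} loses a factor $\mu_0(P)$. Can an efficient algorithm avoid it?
\item For $k\ge2$, our lower bound covers direct sums of copies of one vector, and $\Lambda(P)$ is not the right measure for every individual projector. What is?
\item We have not optimized the factor $\log^7n$. How many logarithms does Theorem~\ref{thm:entropy} need?
\end{enumerate}

\begin{thebibliography}{GDGK20}\small
\bibitem[AM07]{AM07} D.~Achlioptas and F.~McSherry. Fast computation of low-rank matrix approximations. \emph{J.\ ACM}, 2007.
\bibitem[AMS99]{AMS99} N.~Alon, Y.~Matias and M.~Szegedy. The space complexity of approximating the frequency moments. \emph{J.\ Comput.\ Syst.\ Sci.}, 1999.
\bibitem[BBNS19]{BBNS19} J.~B{\l}asiok, M.~Bun, A.~Nikolov and T.~Steinke. Towards instance-optimal private query release. \emph{SODA}, 2019.
\bibitem[BL08]{BL08} P.~Bickel and E.~Levina. Covariance regularization by thresholding. \emph{Ann.\ Statist.}, 2008.
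\bibitem[BUV14]{BUV14} M.~Bun, J.~Ullman and S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. \emph{STOC}, 2014.
\bibitem[CLM+15]{CLM15} M.~Cohen, Y.~T.~Lee, C.~Musco, C.~Musco, R.~Peng and A.~Sidford. Uniform sampling for matrix approximation. \emph{ITCS}, 2015.
\bibitem[CSS12]{CSS12} K.~Chaudhuri, A.~Sarwate and K.~Sinha. Near-optimal algorithms for differentially-private principal components. arXiv:1207.2812.
\bibitem[CSS26]{CSS26} H.~Chen, D.~N.~Sridharan and D.~Steurer. Pure privacy for structured problems in polynomial time. arXiv:2612.34609.
\bibitem[DJ94]{DJ94} D.~Donoho and I.~Johnstone. Ideal spatial adaptation by wavelet shrinkage. \emph{Biometrika}, 1994.
\bibitem[dN26]{dN26} T.~d'Orsi and G.~Novikov. Tight differentially private PCA via matrix coherence. \emph{SODA}, 2026. arXiv:2510.26679.
\bibitem[DR14]{DR14} C.~Dwork and A.~Roth. \emph{The Algorithmic Foundations of Differential Privacy}. Now Publishers, 2014.
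\bibitem[GDGK20]{GDGK20} Q.~Geng, W.~Ding, R.~Guo and S.~Kumar. Tight analysis of privacy and utility tradeoff in approximate differential privacy. \emph{AISTATS}, 2020.
\bibitem[GH22]{GH22} K.~Georgiev and S.~Hopkins. Privacy induces robustness: information-computation gaps and sparse mean estimation. \emph{NeurIPS}, 2022.
\bibitem[GKTY26]{GKTY26} A.~Gu, S.~Kumar, K.~Tian and C.~Yang. Gap-free streaming PCA beyond rank-one updates: near-optimal rates and applications to differential privacy. arXiv:2609.26508.
\bibitem[GTZ97]{GTZ97} S.~Goreinov, E.~Tyrtyshnikov and N.~Zamarashkin. A theory of pseudoskeleton approximations. \emph{Linear Algebra Appl.}, 1997.
\bibitem[HP14]{HP14} M.~Hardt and E.~Price. The noisy power method: a meta algorithm with applications. \emph{NIPS}, 2014.
\bibitem[HR12]{HR12} M.~Hardt and A.~Roth. Beating randomized response on incoherent matrices. \emph{STOC}, 2012.
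\bibitem[HR13]{HR13} M.~Hardt and A.~Roth. Beyond worst-case analysis in private singular vector computation. \emph{STOC}, 2013. arXiv:1211.0975.
\bibitem[KT13]{KT13} M.~Kapralov and K.~Talwar. On differentially private low rank approximation. \emph{SODA}, 2013.
\bibitem[MT07]{MT07} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.
\bibitem[MW21]{MW21} C.~Mao and A.~Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.
\bibitem[NEN26]{NEN26} T.~D.~Nguyen, A.~Ene and H.~L.~Nguyen. Adaptive power iteration method for differentially private PCA. arXiv:2602.11454.
\bibitem[Tro12]{Tro12} J.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found.\ Comput.\ Math.}, 2012.
\bibitem[Ver18]{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\appendix
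\section{Deviation bounds}

\begin{fact}[Matrix Bernstein inequality~\cite{Tro12}]\label{fact:bernstein}
Let $D$ be a matrix with at most $n$ rows and at most $n$ columns. Suppose its entries are independent, have mean zero and are bounded by $\tau$ in absolute value. If the variances in each row and each column sum to at most $v$, then
\[
\Pr\{\|D\|_2\ge\theta\}\le2n\exp\Bigl(-\frac{\theta^2/2}{v+\tau\theta/3}\Bigr).
\]
\end{fact}

\begin{fact}[Sign sketches~\cite{AMS99}]\label{fact:sketch}
If $\Phi$ has $q$ rows and independent uniform entries $\pm1/\sqrt q$, then $\langle\Phi x,\Phi y\rangle$ has mean $\langle x,y\rangle$ and variance at most $2\|x\|_2^2\|y\|_2^2/q$.
\end{fact}

\begin{fact}[Gaussian concentration, see~\cite{Ver18}]\label{fact:gauss}
Let $G$ be an $N\times m$ standard Gaussian matrix, and let $a\ge0$.
\begin{enumerate}
\item For any fixed matrix $D$, $\ \Pr\{\|DG\|_F>\|D\|_F(\sqrt m+a)\}\le e^{-a^2/2}$.
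\item $\Pr\{\|G\|_2>\sqrt N+\sqrt m+a\}\le e^{-a^2/2}$.
\item Let $X$ and $Y$ be centered and jointly Gaussian with variances at most $v$, and let $a\le1$. The average of $m$ independent copies of $XY$ differs from $\E XY$ by more than $av$ with probability at most $2e^{-ma^2/C}$.
\end{enumerate}
\end{fact}

\end{document}
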